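\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\poly}{\mathrm{poly}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sparse coding by autoencoders, without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Dictionary Learning} asks for a matrix $A^*\in\R^{n\times h}$, given samples $y=A^*x^*$ in which $x^*$ is sparse. The known efficient algorithms rely on strong randomness in $x^*$. In this work an adversary chooses the joint distribution of its support, its signs and its magnitudes (within a fixed range), and each nonzero entry is then perturbed by an inverse polynomial amount. We consider a weight-tied \emph{Autoencoder} with one wide, random ReLU layer, whose gains are trained by stochastic gradient descent on the denoising squared loss.

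We prove that the trained autoencoder reveals, in time $h^{O(\log h)}$, every column of an incoherent dictionary that appears without each other column with inverse polynomial probability. For random dictionaries, sparsity up to $n/\log^5h$ is handled in time $h^{O(\log^2h)}$. Neither the perturbation nor the condition on the column can be dropped, and statistical query algorithms need complexity $h^{\Omega(\log h)}$ even for orthogonal dictionaries and nonnegative codes. We also show that the dictionary can be read off in polynomial time from \emph{any} nearly optimal denoiser, whatever its architecture and without incoherence.
\end{abstract}

\section{Introduction}

Recovery guarantees for latent variable models usually draw their strength from randomness in the latent variables. \emph{Dictionary learning}, or \emph{sparse coding} \cite{OF}, is a good example. One observes $y=A^*x^*$, where $x^*\in\R^h$ has at most $k$ nonzero entries, and wants the columns of $A^*$. The algorithms for square dictionaries \cite{SWW} and for overcomplete incoherent ones \cite{AAN,AGM,AGMM} need supports that resemble uniformly random sets. The quasi-polynomial algorithm of \cite{ABGM} is designed for independent Bernoulli coordinates. The sum-of-squares algorithms \cite{BKS,MSS} allow more dependence, but need the non-square moments of $x^*$ to vanish and its cross moments to be small. Closest to us, Awasthi and Vijayaraghavan \cite{AV} asked what can be done for arbitrary supports. They keep the nonzero values independent and symmetric, and their efficient algorithm needs a share of the samples to have random supports.

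Much less is needed for the dictionary to be \emph{unique}. The data lie on a union of subspaces, and the columns are the lines in which these subspaces meet \cite{AEB,HS,GH}; see \cite{PKG} for a recent treatment of identifiability. However, the algorithms we know of in this generality search over subspaces or fit polynomials of degree above $k$, and their running time is exponential in $k$.

Rangamani et al.\ \cite{source} asked whether gradient descent on the squared loss of an \emph{autoencoder} can do sparse coding. Their model is unusually permissive. It allows any family of supports with uniform one- and two-point marginals, and a different law of the values on each support. They proved that a ReLU layer with weights near $A^*$ recovers the support of $x^*$, and that the expected gradient is small there. They left open training from a random start and the use of other losses. Local convergence was later shown in \cite{NWH}, and recovery by a modified training rule, under limits on the co-occurrence of features, in \cite{Chen}.

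{\bf We prove that, for well-conditioned supports, the mere existence of a support-recovering ReLU layer lets an autoencoder learn the dictionary in quasi-polynomial time, with no independence, symmetry or moment assumption on the code.} We only need the nonzero values to be smooth at an inverse polynomial scale, as in smoothed analysis \cite{ST}. Features may be strongly correlated, their frequencies may differ by polynomial factors, and their signs and sizes may depend on each other and on the support. The price is a network of quasi-polynomial width, and the dictionary is read from its input--output map rather than from its weights. A lower bound shows that statistical query algorithms cannot avoid quasi-polynomial cost.

Several ingredients have a history. Denoising autoencoders are due to \cite{Vincent}. That the Jacobian of a regularized autoencoder or a denoiser reflects the tangent space of the data appears in \cite{Rifai,AB,Mohan}, and reading subspaces from derivatives of fitted polynomials is the idea of generalized PCA \cite{VMS}. Estimating the subspace of each sample and then intersecting is the strategy of \cite{NW}, for random dictionaries and codes. Improper convex learning of dictionaries was studied in \cite{HM}, and polynomial approximation of denoisers was used for Gaussian mixtures in \cite{GKL,CKS}. Our use of a random layer follows \cite{RR,APVZ}, and our lower bound adapts the moment matching method of \cite{DKS,DKRS}.

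\subsection{A motivating example from projective geometry}\label{sec:example}

Uniform pairwise statistics do not determine the dictionary. Index the coordinates by the $h=(q+1)(q^2+1)$ points of the projective space $PG(3,q)$. Let $A^*=I$, and let $x^*=\mathbf 1_\ell$ for a uniformly random line $\ell$. This code meets the assumptions of \cite{source}, with $k=q+1\approx h^{1/3}$. For each of the $h$ planes $\pi$ put
\[
A'_\pi=\frac1q\Big(\mathbf 1_\pi-\frac{\mathbf 1}{q+1}\Big).
\]
A plane has $q^2+q+1$ points and two planes share $q+1$, so these vectors are orthonormal. A line lies in $\pi$ or meets it once, so $\langle A'_\pi,\mathbf 1_\ell\rangle$ is $1$ or $0$ accordingly. Hence $\mathbf 1_\ell=\sum_{\pi\supset\ell}A'_\pi$. By the classical duality of points and planes, this is a second model of the same kind for the same data. Yet every entry of $A'$ is at most $1/(q+1)$ in absolute value.

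Now perturb each nonzero entry of $x^*$ by a uniform amount of size at most $h^{-100}$. The samples then spread slightly along the true subspaces. Our results show that this is enough for an autoencoder to find $A^*$.

\section{The neural architecture and the assumptions on the data}\label{sec:model}

Throughout, $K\ge1$ and $0<a<b$ are fixed constants, $n\le h$, and $h$ is sufficiently large. Implicit constants may depend on $K,a,b$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Running times count operations on real numbers.

Our autoencoder has $m$ hidden units and computes
\begin{equation}\label{eq:ae}
f_c(z)=W^\top\mathrm{diag}(c)\,\ReLU(Wz-\epsilon),\qquad W\in\R^{m\times n},\quad \epsilon,c\in\R^m .
\end{equation}
This is the tied architecture of \cite{source} with a real gain on each unit, as in \cite{Chen}. The entries of $W$ are drawn uniformly from $[-1,1]$ and those of $\epsilon$ from $[-2h^3,2h^3]$, all independently, and they are then held fixed. For any measurable $f:\R^n\to\R^n$, the denoising squared loss is
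\[
L(f)=\E\|f(\tilde y)-y\|^2,\qquad \tilde y=y+\tau g,\quad g\sim N(0,I_n),
\]
where the learner adds the noise. Let $L^*$ be the infimum of $L$ over all measurable maps. We fix
\[
\eta=h^{-8K-8},\qquad \tau=\eta^3 .
\]
\emph{Training} means $T$ steps of stochastic gradient descent on $c\mapsto L(f_c)$, started at $c=0$, with one fresh sample per step and projection onto the unit ball. The result is the average iterate $\bar c$.

\paragraph{Assumptions on the dictionary and the code.}
The columns $A^*_j$ are unit vectors. The random code $x^*$ has support $S$ with $|S|\le k$, and $a\le|x^*_j|\le b$ for $j\in S$. We write $A^*_S$ for the submatrix with columns in $S$, and $P_S$ for the orthogonal projector onto its span. We use three conditions.

\begin{itemize}
\item[(A1)] \emph{Robust linear independence.} $\|A^*v\|\ge h^{-K}\|v\|$ for every $2k$-sparse $v$.
\item[(A2)] \emph{Smoothness.} Conditionally on $S$, for every $v\in\R^S$, the laws of $x^*_S$ and $x^*_S+v$ are within total variation distance $h^K\|v\|$.
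\item[(A3)] \emph{Support recovery by one layer.} For some $0<\delta\le1/2$, almost surely $\|A_S^{*\top}A^*_S-I\|\le\delta$. Also, some $B\in\R^{h\times n}$ with rows of norm at most $h^K$ satisfies
\[
\Prob\big[\|By-x^*\|_\infty>a/4\big]\le\exp(-\log^4h).
\]
\end{itemize}

Condition (A2) covers the following model. An adversary draws a code from any distribution with nonzero magnitudes in $[a+\sigma,b-\sigma]$, and independent uniform noise from $[-\sigma,\sigma]$ is added to the nonzero entries. The distance in (A2) is then at most $\|v\|_1/2\sigma$, so $\sigma\ge h^{1-K}$ suffices.

For nonnegative codes, (A3) implies that $\ReLU(By-\frac a2\mathbf 1)$ has support $S$ with high probability, which is the property studied in \cite[Theorem 3.1]{source}. The learner is not given $B$.

\paragraph{The goal.}
Call column $i$ \emph{separated} if $\Prob[i\in S,\ j\notin S]\ge h^{-K}$ for every $j\ne i$. This is a quantitative form of the singleton intersection property of \cite{GH}. Some such condition is necessary. If $j\in S$ whenever $i\in S$, we can tilt $A^*_i$ slightly towards $A^*_j$ and compensate in $x^*_i$ and $x^*_j$, without changing $y$.

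We say that an algorithm \emph{learns the dictionary} if, with probability at least $0.9$, it outputs unit vectors that are, up to sign, within $h^{-K}$ of distinct columns of $A^*$, and every separated column is among these columns.

\section{Main Results}

\subsection{Recovery of the dictionary from a denoiser}

Our first theorem does not refer to any architecture or training method.

\begin{theorem}\label{thm:readout}
Assume (A1) and (A2). Let $f$ be any map, possibly random, with $\E L(f)\le L^*+\eta\tau^2$. There is an algorithm that learns the dictionary using $\poly(h)$ fresh samples, evaluations of $f$ and further operations.
\end{theorem}

\subsection{Sparse coding by gradient descent on the autoencoder}

\begin{theorem}\label{thm:main}({\bf The Main Theorem})
Assume (A1)--(A3), and let
\[
D=\log h\cdot\Big\lceil\frac{\log h}{\log(1/\delta)}\Big\rceil .
\]
There are $m,T=h^{O(D)}$ and a step size, depending only on $h,K,a,b,\delta$, for which training the autoencoder \eqref{eq:ae} gives $\E L(f_{\bar c})\le L^*+\eta\tau^2$. Consequently the dictionary is learned with $h^{O(D)}$ time and samples.
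\end{theorem}

For the usual dictionaries, (A1) and (A3) place no further restriction on the code.

\begin{corollary}\label{cor}
Fix any code distribution that satisfies (A2).
\begin{itemize}
\item[(i)] Suppose $|\langle A^*_i,A^*_j\rangle|\le h^{-\xi}$ for $i\neq j$ and $k\le h^p$, for constants $p<\xi$. Then the autoencoder learns the dictionary in time $h^{O(\log h)}$, where the constant also depends on $\xi-p$.
\item[(ii)] Suppose the columns of $A^*$ are independent and uniform on the sphere, and $k\le n/\log^5h$. With probability $1-o(1)$ over $A^*$, the autoencoder learns the dictionary in time $h^{O(\log^2h)}$.
\end{itemize}
\end{corollary}

Part (i) covers every exponent $p$ allowed by the support recovery theorem of \cite{source}. Part (ii) reaches nearly linear sparsity with adversarial supports, signs and magnitudes, provided that the adversary does not see the dictionary.

\subsection{A quasi-polynomial lower bound}

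A \emph{statistical query} algorithm \cite{Kearns} adaptively submits measurable functions $F:\R^n\to[-1,1]$ and receives $\E F(y)$ up to an adversarial error, called the tolerance. Moment methods and gradient methods with bounded, inexact gradients are of this kind.

\begin{theorem}\label{thm:lower}
Fix $0<p<1$, and let $n=h$, $k=\lfloor h^p\rfloor$, $a=1$, $b=3$ and $K=101$. There are a constant $\alpha=\alpha(p)>0$ and a nonnegative code distribution, satisfying (A2) and with all columns separated, for which the following holds. No statistical query algorithm with at most $h^{\alpha\log h}$ queries of tolerance $h^{-\alpha\log h}$ learns every orthogonal dictionary, even if it knows the code distribution.
\end{theorem}

These instances fall under Corollary~\ref{cor}(i), so the two exponents agree up to a constant factor. Algorithms that inspect individual samples, as our read-out does, are not covered by the lower bound.

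\paragraph{Roadmap.}
Section~\ref{sec:readout} proves Theorem~\ref{thm:readout}. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and its corollary, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Each of the last two sections uses two lemmas that are proved in the Appendix.

\section{A Nearly Optimal Denoiser Reveals the Dictionary (Proof of Theorem~\ref{thm:readout})}\label{sec:readout}

By smoothness, no denoiser can detect the part of the noise that lies in the span of the active columns. A good denoiser removes the rest, so it acts on the noise as $P_S$. Write $\bar k=\E|S|$.

\begin{lemma}\label{lem:proj}
Under (A1) and (A2), $|L^*-\tau^2\bar k|\le\eta\tau^2/4$. Moreover, every $f$ as in Theorem~\ref{thm:readout} satisfies $\E\|f(\tilde y)-P_S\tilde y\|^2\le4\eta\tau^2$.
\end{lemma}

\begin{proof}
Let $\bar g=\E[P_Sg\mid S,\tilde y]$. Choose a measurable function $e$ with $\|e\|\le1$ and $\langle e(S,\tilde y),\bar g\rangle=\|\bar g\|$. Then
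\[
\E\|\bar g\|=\E\big\langle e\big(S,\ y+\tau P_Sg+\tau(I-P_S)g\big),\,P_Sg\big\rangle .
\]
Condition on $S$ and $g$. By (A1), $\tau P_Sg=A^*_Sv$ with $\|v\|\le\tau h^K\|P_Sg\|$. By (A2), deleting the term $\tau P_Sg$ from the argument of $e$ changes the conditional expectation by at most $2\tau h^{2K}\|P_Sg\|^2$. After the deletion the overall expectation is zero, because given $S$ the vector $P_Sg$ is centered and independent of $(y,(I-P_S)g)$. Hence $\E\|\bar g\|\le2\tau h^{2K}k$. Jensen's inequality gives $\E\|\bar g\|^3\le\E\|P_Sg\|^3\le3k^{3/2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gbar}
\E\|\bar g\|^2\le\big(6\tau h^{2K}k^{5/2}\big)^{1/2}\le\eta/4 .
\end{equation}

For a fixed map $f$ put $\Delta=f(\tilde y)-P_S\tilde y$. This is a function of $(S,\tilde y)$, and $f(\tilde y)-y=\Delta+\tau P_Sg$. Therefore
\begin{equation}\label{eq:identity}
L(f)=\E\|\Delta+\tau\bar g\|^2+\tau^2\big(\bar k-\E\|\bar g\|^2\big).
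\end{equation}
In particular $L^*\ge\tau^2\bar k-\eta\tau^2/4$.

For the upper bound, let $Y_S$ be the set of all $A^*x$ where $x$ has support $S$ and nonzero magnitudes at least $a$. By (A1), the sets $Y_S$ with $|S|\le k$ are at mutual distance at least $2\rho$, where $\rho=ah^{-K}/2$. Define $f^\circ(z)=P_Sz$ if $\mathrm{dist}(z,Y_S)<\rho$ for some such $S$, and $f^\circ(z)=z$ otherwise. Always $\|f^\circ(z)-z\|\le\rho$. So $f^\circ(\tilde y)-y$ equals $\tau P_Sg$ when $\tau\|g\|<\rho$, and has norm at most $2\tau\|g\|$ otherwise. Thus
\[
L^*\le\tau^2\bar k+4\tau^4\rho^{-2}\,\E\|g\|^4\le\tau^2\bar k+\eta\tau^2/4 .
\]

Finally, averaging \eqref{eq:identity} over the given $f$ yields $\E\|\Delta+\tau\bar g\|^2\le\frac32\eta\tau^2$. By \eqref{eq:gbar} and the triangle inequality, $\E\|\Delta\|^2\le4\eta\tau^2$.
\end{proof}

We will intersect many subspaces. Intersecting them two at a time could amplify errors exponentially, so we intersect them all at once. Given supports $S_1,\dots,S_N$ and a nonempty $J\subseteq[N]$, put
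\[
S_J=\bigcap_{l\in J}S_l,\qquad \Gamma_J=\sum_{l\in J}(I-P_{S_l}).
\]

\begin{lemma}\label{lem:gap}
Under (A1), the kernel of $\Gamma_J$ is the span of $A^*_{S_J}$, which has dimension $|S_J|$. All nonzero eigenvalues of $\Gamma_J$ are at least $\lambda=(3kh^K)^{-2}$.
\end{lemma}

\begin{proof}
The span is clearly contained in the kernel. Take any $v$ and write $v^\top\Gamma_Jv=\theta^2$ with $\theta\ge0$. For $l\in J$ write $P_{S_l}v=A^*\beta^{(l)}$ with $\beta^{(l)}$ supported on $S_l$. Each of these vectors is within $\theta$ of $v$. Fix $l_0\in J$. By (A1), $\|\beta^{(l_0)}-\beta^{(l)}\|\le2\theta h^K$ for every $l\in J$. Each $j\notin S_J$ is missing from some $S_l$, so $|\beta^{(l_0)}_j|\le2\theta h^K$. Hence $v$ is within $\theta+2k\theta h^K\le3kh^K\theta$ of the span of $A^*_{S_J}$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:readout}]
Draw $N=\lceil h^{K+1}\rceil$ samples $y_l$, with unknown supports $S_l$.

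\paragraph{Estimating the projectors.}
Let $M=\lceil(n+1)/\eta\rceil$. For each $l$, draw fresh standard Gaussian vectors $g_1,\dots,g_M$ and let $\hat P_l$ be the symmetric part of
\[
\frac1M\sum_{r=1}^M\frac{f(y_l+\tau g_r)-y_l}{\tau}\,g_r^\top .
\]
In the notation of Lemma~\ref{lem:proj}, each summand has the form $(P_{S_l}g_r+\Delta/\tau)g_r^\top$. The expected squared Frobenius norm of $\frac1M\sum_rg_rg_r^\top-I$ is $n(n+1)/M\le n\eta$, and $\E\|\Delta g^\top\|/\tau\le2\sqrt{n\eta}$. So $\E\|\hat P_l-P_{S_l}\|\le3\sqrt{n\eta}$. By Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:err}
\sum_{l=1}^N\|\hat P_l-P_{S_l}\|\le60N\sqrt{n\eta}\le\lambda h^{-K}/10 .
\end{equation}
Assume this from now on. Then $\hat\Gamma_J=\sum_{l\in J}(I-\hat P_l)$ is within $\lambda h^{-K}/10$ of $\Gamma_J$, for all $J$ simultaneously. By Lemma~\ref{lem:gap}, we can compute any $|S_J|$ exactly by counting the eigenvalues of $\hat\Gamma_J$ below $\lambda/2$.

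\paragraph{Recovering the supports.}
The \emph{pattern} of column $j$ at time $t$ is $\{l\le t:j\in S_l\}$. Let $\kappa_t(J)$ be the number of columns with pattern $J$ at time $t$. At most $h$ patterns occur at any time, and $\kappa_0(\emptyset)=h$. Suppose $\kappa_{t-1}$ is known. For each pattern $J$ that occurs at time $t-1$,
\[
|S_{J\cup\{t\}}|=\sum_{J'\supseteq J}\kappa_t(J'\cup\{t\}),
\]
where $J'$ also ranges over the patterns occurring at time $t-1$. We can compute the left sides. The system is triangular, and we solve it in order of decreasing $|J|$. Then $\kappa_t(J)=\kappa_{t-1}(J)-\kappa_t(J\cup\{t\})$. So at most $hN$ eigenvalue counts give all the final patterns.

\paragraph{Recovering the columns.}
For each nonempty final pattern $J$ with $|S_J|=1$, output a unit eigenvector $\hat v$ for the least eigenvalue of $\hat\Gamma_J$. If $J$ is the pattern of column $j$, then $j\in S_J$ and so $S_J=\{j\}$. Distinct patterns give distinct columns. By \eqref{eq:err}, $\|\Gamma_J\hat v\|\le\lambda h^{-K}/5$. By Lemma~\ref{lem:gap}, the component of $\hat v$ orthogonal to $A^*_j$ has norm at most $h^{-K}/5$. Hence $\hat v$ is within $h^{-K}$ of $\pm A^*_j$.

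Except with probability $h^2(1-h^{-K})^N\le h^2e^{-h}$, for every separated $i$ and every $j\ne i$ some $S_l$ contains $i$ and not $j$. The final pattern $J$ of each separated $i$ then has $S_J=\{i\}$, so column $i$ is output.
\end{proof}

Separation was used only in the last paragraph. Without it the algorithm still finds the supports of all its samples, up to a relabelling of the columns.

\section{Gradient Descent Finds a Nearly Optimal Denoiser (Proof of Theorem~\ref{thm:main})}\label{sec:main}

The map $\tilde y\mapsto P_S\tilde y$ may have exponentially many linear pieces. Under (A3) the piece is selected by $h$ thresholds with constant margin, and this makes the map close to the gradient of a polynomial of low degree. Write $\|\Phi\|_1$ for the sum of the absolute values of the coefficients of a polynomial $\Phi$. Put $\zeta=\eta\tau/h$.

\begin{lemma}\label{lem:poly}
Under (A3) there is a polynomial $\Phi$ on $\R^n$, of degree $O(D)$ and with $\|\Phi\|_1\le h^{O(D)}$, with the following property. For almost every code $x^*$, and all $z$ with $\|z\|\le h^2$ and $\|Bz-x^*\|_\infty\le a/3$,
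\[
\|\nabla\Phi(z)-P_Sz\|\le\zeta .
\]
\end{lemma}

\begin{lemma}\label{lem:relu}
Let $\Phi$ be a polynomial of degree $d\ge1$ on $\R^n$. Let $w$ be uniform on $[-1,1]^n$ and let $\epsilon_0$ be independent and uniform on $[-2h^3,2h^3]$. There is a function $\psi$ with $|\psi|\le\|\Phi\|_1h^{O(d)}$ such that, for $\|z\|\le h^2$,
\begin{equation}\label{eq:rep}
\nabla\Phi(z)=\E\big[\psi(w,\epsilon_0)\,w\,\ReLU(\langle w,z\rangle-\epsilon_0)\big].
\end{equation}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:poly} and~\ref{app:relu}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:relu} to the polynomial of Lemma~\ref{lem:poly}. Let $\Psi=h^{O(D)}$, with $\Psi\geq 1$, be the resulting bound on $|\psi|$. Let $f_\infty(z)$ denote the right side of \eqref{eq:rep}, for all $z\in\R^n$. We will use that, for every possible $w$ and $\epsilon_0$,
\begin{equation}\label{eq:feature}
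\|w\,\ReLU(\langle w,\tilde y\rangle-\epsilon_0)\|\le\poly(h)(1+\|g\|).
\end{equation}

\paragraph{Infinite width.}
Let $\mathcal G$ be the event that $\|By-x^*\|_\infty\le a/4$ and $\|g\|\le h$. It fails with probability at most $2\exp(-\log^4h)$. On $\mathcal G$ we have $\|\tilde y\|\le h^2$ and $\|B\tilde y-x^*\|_\infty\le a/3$, so $f_\infty(\tilde y)-y$ is within $\zeta$ of $\tau P_Sg$. Off $\mathcal G$ we use \eqref{eq:feature} and Cauchy--Schwarz. Since $\Psi\le\exp(O(\log^3h))$,
\[
L(f_\infty)\le\big(\tau\sqrt{\bar k}+\zeta\big)^2+\Psi^2\poly(h)\,e^{-\frac12\log^4h}\le\tau^2\bar k+\eta\tau^2/4 .
\]

\paragraph{Finite width.}
Put $c^*_l=\psi(W_l,\epsilon_l)/m$, where $W_l$ is row $l$ of $W$. Then $f_{c^*}(z)$ is an average of $m$ independent terms with mean $f_\infty(z)$. By \eqref{eq:feature},
\[
\E_{W,\epsilon}L(f_{c^*})\le L(f_\infty)+\Psi^2\poly(h)/m .
\]
Choose $m=h^{O(D)}$ so that the last term is at most $\eta\tau^2/4$ and $\|c^*\|\le\Psi/\sqrt m\le1$.

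\paragraph{Training.}
Fix $W$ and $\epsilon$. The function $c\mapsto L(f_c)$ is convex. By \eqref{eq:feature}, its stochastic gradient has second moment at most $G^2$ on the unit ball, where $G=m\,\poly(h)$. With step size $\gamma$, convexity and the non-expansiveness of the projection give the standard inequality
\[
\E\|c_{t+1}-c^*\|^2\le\E\|c_t-c^*\|^2-2\gamma\,\E\big[L(f_{c_t})-L(f_{c^*})\big]+\gamma^2G^2 .
\]
Sum over $0\le t<T$ with $\gamma=1/(G\sqrt T)$, and use convexity again. This gives $\E L(f_{\bar c})\le L(f_{c^*})+G/\sqrt T$. Choose $T=h^{O(D)}$ with $G/\sqrt T\le\eta\tau^2/4$.

Adding the three errors and using Lemma~\ref{lem:proj}, we get
\[
\E L(f_{\bar c})\le\tau^2\bar k+\tfrac34\eta\tau^2\le L^*+\eta\tau^2 .
\]
Theorem~\ref{thm:readout} now applies, and each evaluation of $f_{\bar c}$ costs $O(mn)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We check (A1) and (A3) with $B=A^{*\top}$.

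(i) By Gershgorin's theorem, the Gram matrix of any $2k$ columns is within $\delta=2h^{p-\xi}$ of the identity. Also $\|A^{*\top}y-x^*\|_\infty\le bh^{p-\xi}\le a/4$ for every code. Thus both conditions hold, with $D=O(\log h)$.

(ii) With probability $1-o(1)$, every $2k$ columns of a matrix with independent $N(0,1/n)$ entries have a Gram matrix within $1/4$ of the identity, provided that $k\log h=o(n)$ \cite{BDDW}. All column norms are then $1+o(1)$ with probability $1-o(1)$. Hence the same event $\mathcal R$ for $A^*$, with $1/2$ in place of $1/4$, has probability $1-o(1)$.

Fix a code $x$ and an index $j$. The vector $u=\sum_{l\ne j}x_lA^*_l$ is independent of $A^*_j$, and $\|u\|^2\le2kb^2$ on $\mathcal R$. The spherical cap bound gives
\[
\Prob_{A^*}\big[\mathcal R\text{ and }|\langle A^*_j,u\rangle|>a/4\big]\le2\exp\Big(-\frac{na^2}{64kb^2}\Big)=\exp(-\Omega(\log^5h)).
\]
Sum over $j$, average over $x$, and apply Markov's inequality in $A^*$. With probability $1-o(1)$, both conditions hold with $\delta=1/2$.
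\end{proof}

\section{Statistical Queries Need Quasi-Polynomial Complexity (Proof of Theorem~\ref{thm:lower})}\label{sec:lower}

We make a block of $k$ coordinates look Gaussian, although each of them vanishes with inverse polynomial probability. Let $r=\lceil\log k\rceil$ and $s=10\sqrt r$. We write $\phi$ for both the standard Gaussian measure on $\R$ and its density.

\begin{lemma}\label{lem:nu}
For large $k$ there is a probability measure $\nu$ on $\{-2s\}\cup[-s,s]$ with the following properties. Its first $r$ moments are those of $\phi$. It has mass $e^{-s^2}$ at $-2s$, and its remaining part has a density whose variation on $\R$ is at most $2$. The signed measure $\nu-\phi$ has total absolute mass at most $1/k$.
\end{lemma}

\begin{lemma}\label{lem:hidden}
Let $k$ be large, $N\ge k/2$, and $u\in\R^N$ with $\|u\|^2=N$. Let $v$ be uniform among the unit vectors with $\langle v,u\rangle=1$. Let $\nu_v$ be the law of $tv+z$, where $t\sim\nu$ and $z$ is an independent standard Gaussian vector in $v^\perp$. Then for every measurable $F$ with $|F|\le1$,
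\[
\E_v\Big|\int F\,d\nu_v-\int F\,d\phi^{\otimes N}\Big|\le\exp\Big(-\frac{\log^2k}{10}\Big).
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:nu} and~\ref{app:hidden}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With probability $1/2$, draw $z\sim\nu^{\otimes k}$ and set $x^*_j=2+z_j/s$ for $j\le k$, with the other entries zero. Otherwise, give one uniformly chosen coordinate $j>k$ a uniform value in $[1,3]$. All entries lie in $\{0\}\cup[1,3]$.

Given $S$, the nonzero entries are independent, with densities of variation at most $3s$. So the distance in (A2) is at most $\frac32s\|v\|_1\le h\|v\|$. For $i\ne j$ we have $\Prob[i\in S,\ j\notin S]\ge\min\{e^{-s^2}/4,\,1/(2h)\}\ge h^{-101}$, so every column is separated.

Let $O$ be Haar distributed on the group of $k\times k$ orthogonal matrices that fix $\mathbf 1$, and take $A^*=O\oplus I_{h-k}$. In the first case above, the first block of $y$ is $2\cdot\mathbf 1+Oz/s$. In the second case $y$ does not depend on $O$. So the expectation of any query is a constant plus $\frac12\E F(Oz)$, for some $|F|\le1$. Its \emph{null value} is obtained by taking $z\sim\phi^{\otimes k}$, and does not depend on $O$.

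Put $\omega=\nu-\phi$ and expand
\[
\nu^{\otimes k}-\phi^{\otimes k}=\sum_{\emptyset\ne J\subseteq[k]}\omega^{\otimes J}\otimes\phi^{\otimes([k]\setminus J)} .
\]
Consider the integral of $F(Oz)$ against the term of $J$. If $|J|>k/2$, its absolute value is at most $k^{-k/2}$. Otherwise pick $j\in J$. For $i\in J\setminus\{j\}$, condition on the columns $O_i$ and fix the values $z_i$. The other $N=k-|J|+1$ columns span a known subspace and have a known sum $u$, with $\|u\|^2=N$. By invariance, $O_j$ is uniform among the unit vectors of that subspace with $\langle O_j,u\rangle=1$. So Lemma~\ref{lem:hidden} applies. Integrating the fixed values against $|\omega|$, we see that the term has expected absolute value at most $k^{1-|J|}e^{-\log^2k/10}$. Since $\sum_Jk^{-|J|}\le e$, every fixed query differs from its null value, in expectation over $O$, by at most
\[
\varepsilon=ek\,e^{-\log^2k/10}+2^kk^{-k/2}=h^{-\Omega(\log h)} .
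\]

Choose $\alpha$ with $h^{-\alpha\log h}\ge\varepsilon^{1/3}$. Let the oracle return the null value whenever the tolerance permits. Fix the algorithm's random choices, and consider the at most $\varepsilon^{-1/3}$ queries it makes when all answers are null. By Markov's inequality and a union bound, all these answers are permitted with probability at least $1-\varepsilon^{1/3}$ over $O$. In that case the algorithm outputs a list that does not depend on $O$. A fixed list of at most $h$ unit vectors contains one within $1/2$ of $\pm A^*_1$ with probability at most $he^{-\Omega(k)}$. Hence the average success probability over $O$ is $o(1)$.
\end{proof}

\section{Conclusion}

We have studied dictionary learning when an adversary controls the distribution of the code up to an inverse polynomial perturbation. {\bf For incoherent and for random dictionaries, a ReLU autoencoder trained by gradient descent on the denoising squared loss yields every separated column in quasi-polynomial time.} In the incoherent case, statistical query algorithms cannot improve the order of the exponent.

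Several questions remain. Our training leaves the hidden weights fixed, and we do not show that the width-$h$ autoencoder of \cite{source} converges to $A^*$. Theorem~\ref{thm:readout} applies to any architecture, so a faster way to train a nearly optimal denoiser, on any subclass of codes, immediately gives a faster algorithm for that subclass. Our hard instances separate pairs of columns only rarely, and we do not know whether polynomial time is possible when $\Prob[j\notin S\mid i\in S]$ is bounded below by a constant. Finally, we do not know whether deeper autoencoders can dispense with (A3).

\appendix
\section*{Appendix}

\section{The ideal denoiser is close to a polynomial gradient (Proof of Lemma~\ref{lem:poly})}\label{app:poly}

\paragraph{A polynomial threshold.}
Let $U_0=[-a/3,a/3]$ and $U_1=\{t:2a/3\le|t|\le2b\}$. By Weierstrass's theorem, a fixed polynomial $\chi_0$ is within $1/10$ of $0$ on $U_0$ and within $1/10$ of $1$ on $U_1$. The usual majority amplifier
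\[
\mathrm{Maj}_r(u)=(2r+1)\binom{2r}{r}\int_0^ut^r(1-t)^r\,dt
\]
fixes $0$ and $1$. Within $1/10$ of either point, its derivative is at most $(2r+1)(0.44)^r$ in absolute value. Let $\theta=\zeta h^{-K-7}$. For some $r=O(\log h)$, the polynomial $\chi=\mathrm{Maj}_r\circ\chi_0$ therefore satisfies
\[
|\chi-\iota|\le\theta\quad\text{and}\quad|\chi'|\le\theta\qquad\text{on }U_\iota,\quad \iota=0,1 .
\]

\paragraph{The potential.}
Let $t$ be the least integer with $\delta^t\le\zeta h^{-3}$. Then $t=O(\log h)$ and $rt=O(D)$. With $B_j$ denoting row $j$ of $B$, define
\[
Q(z)=\sum_{j=1}^h\chi(\langle B_j,z\rangle)A^*_jA_j^{*\top},\qquad
\Pi(z)=I-(I-Q(z))^t,\qquad
\Phi(z)=\tfrac12z^\top\Pi(z)z .
\]
The degree of $\Phi$ is $O(rt)$. The norm $\|\cdot\|_1$ is submultiplicative, $\|\chi\|_1\le e^{O(r)}$, and each linear form $\langle B_j,\cdot\rangle$ has $\|\cdot\|_1\le h^{K+1}$. So the entries of $Q$ have $\|\cdot\|_1\le h^{O(r)}$, and $\|\Phi\|_1\le h^{O(rt)}$.

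\paragraph{The error.}
Take $x^*$ and $z$ as in the lemma. Then $\langle B_j,z\rangle$ lies in $U_1$ for $j\in S$ and in $U_0$ otherwise. Put $Q_S=A^*_SA_S^{*\top}$. For every unit vector $v$,
\[
\|Q(z)-Q_S\|\le h\theta,\qquad \|\partial_vQ(z)\|\le h^{K+1}\theta .
\]
By (A3), the eigenvalues of $Q_S$ lie in $[1-\delta,1+\delta]$ on the range of $P_S$ and vanish on its orthogonal complement. Hence $\|I-Q_S\|\le1$, and $I-(I-Q_S)^t$ is within $\delta^t$ of $P_S$. Since $(1+h\theta)^t\le2$, telescoping and the product rule give
\[
\|\Pi(z)-P_S\|\le\delta^t+2th\theta,\qquad\|\partial_v\Pi(z)\|\le2th^{K+1}\theta .
\]
The matrix $\Pi$ is symmetric, so $\partial_v\Phi=v^\top\Pi z+\frac12z^\top(\partial_v\Pi)z$. As $\|z\|\le h^2$,
\[
\|\nabla\Phi(z)-P_Sz\|\le h^2(\delta^t+2th\theta)+th^{K+5}\theta\le\zeta .\qquad\qed
\]

\section{Polynomial gradients are tied ReLU autoencoders (Proof of Lemma~\ref{lem:relu})}\label{app:relu}

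By linearity it suffices to treat a monomial $z^\beta$ of degree $d'$, with $1\le d'\le d$. Let $\ell_i$ be the Legendre polynomials, so that $|\ell_i|\le1$ on $[-1,1]$. For $u$ uniform on $[-1,1]$ we have $\E[\ell_i(u)u^{j}]=0$ when $j<i$, and
\[
\E[\ell_i(u)u^i]=\frac{2^i}{(2i+1)\binom{2i}{i}}\ge6^{-i}.
\]
Expand $\E[\prod_i\ell_{\beta_i}(w_i)\,\langle w,z\rangle^{d'}]$ by the multinomial theorem. Every multi-index of degree $d'$ other than $\beta$ is smaller than $\beta$ in some coordinate, so only the term in $z^\beta$ survives. Its coefficient is at least $6^{-d'}$. Thus $z^\beta=\E[\psi_\beta(w)\langle w,z\rangle^{d'}]$ for a function with $|\psi_\beta|\le6^{d'}$, and
\begin{equation}\label{eq:mono}
\nabla z^\beta=\E\big[\psi_\beta(w)\,w\,q(\langle w,z\rangle)\big],\qquad q(t)=d'\,t^{d'-1}.
\end{equation}

Let $R=h^3$, so that $|\langle w,z\rangle|\le R$. For $|t|\le R$, Taylor's formula gives
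\[
q(t)=q(-R)+q'(-R)(t+R)+\int_{-R}^Rq''(\epsilon_0)\,\ReLU(t-\epsilon_0)\,d\epsilon_0 .
\]
The integrals of $\ReLU(t-\epsilon_0)$ over $[-R-1,-R]$ and over $[-R-2,-R-1]$ equal $t+R+\frac12$ and $t+R+\frac32$. Both $1$ and $t+R$ are combinations of these two functions with bounded coefficients. Hence $q(t)=\E[\psi_0(\epsilon_0)\ReLU(t-\epsilon_0)]$ on $[-R,R]$, for some $|\psi_0|\le h^{O(d)}$. Substituting this into \eqref{eq:mono} proves the lemma. \qed

\section{A nearly Gaussian law with an isolated atom (Proof of Lemma~\ref{lem:nu})}\label{app:nu}

We remove the Gaussian tails, add the atom, and repair the moments with Legendre polynomials as in \cite{DKS}. Let $\rho$ be the restriction of $\phi$ to $\{|t|>s\}$, minus a mass $e^{-s^2}$ at $-2s$. For $d\le r$ put $\rho_d=\int\ell_d(2t/s)\,d\rho(t)$.

We have $|\ell_d(u)|\le(2|u|)^d$ for $|u|\ge1$, and $u\le e^{u^2/2}$ for all $u$. So for $|t|\ge s$,
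\[
|\ell_d(2t/s)|\le(4|t|/s)^r\le4^re^{t^2/200}.
\]
Since $s^2=100r$, it follows that $|\rho_d|\le4^re^{-49r}+8^re^{-100r}\le e^{-40r}$. Define
\[
\pi(t)=\mathbf 1_{|t|\le s/2}\sum_{d=0}^r\frac{2d+1}{s}\,\rho_d\,\ell_d(2t/s),\qquad \nu=\phi-\rho+\pi(t)\,dt .
\]
By orthogonality, $\pi(t)\,dt$ and $\rho$ have the same moments of orders $0,\dots,r$. Hence so do $\nu$ and $\phi$. For large $r$ we have $|\pi|\le e^{-30r}\le\phi(s/2)$, so $\nu$ is a probability measure with the stated support and atom.

The truncated Gaussian density has variation $2\phi(0)<1$, and $\pi$ has variation at most $(2r+2)e^{-30r}<1$. Finally, $\nu-\phi$ has absolute mass at most $e^{-49r}+e^{-100r}+se^{-30r}\le e^{-r}\le1/k$. \qed

\section{One hidden direction is invisible to a query (Proof of Lemma~\ref{lem:hidden})}\label{app:hidden}

Because $\nu$ has an atom, its $\chi^2$ divergence from $\phi$ is infinite. We therefore expand the query in Hermite polynomials, following the approach of \cite{DKRS}.

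Let $H_d$ be the orthonormal Hermite polynomials for $\phi$. They satisfy $|H_d(t)|\le e^{t^2/4}$ for all $d$ and $t$ \cite{Indritz}. Put $H_{d,v}=H_d(\langle v,\cdot\rangle)$. In $L^2(\phi^{\otimes N})$ we have $\langle H_{d,v},H_{d,v'}\rangle=\langle v,v'\rangle^d$.

For $0<\theta<1$, let $F_\theta$ be the Ornstein--Uhlenbeck smoothing of $F$, which multiplies the Hermite component of degree $d$ by $\theta^d$. It is continuous and bounded by $1$. For $z$ standard Gaussian in $v^\perp$,
\[
\E_zF_\theta(tv+z)=\sum_{d\ge0}\theta^d\langle F,H_{d,v}\rangle H_d(t).
\]
This holds for almost every $t$ as an identity in $L^2(\phi)$, and then for every $t$ because both sides are continuous. The series converges uniformly on the support of $\nu$. Integrating against $\nu$ and using the matching moments,
\begin{equation}\label{eq:hermite}
\Big|\int F_\theta\,d\nu_v-\int F\,d\phi^{\otimes N}\Big|\le e^{s^2}\sum_{d>r}|\langle F,H_{d,v}\rangle| .
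\end{equation}

Let $v'$ be an independent copy of $v$, and put $\mu_d=\E\langle v,v'\rangle^{2d}$. The operator $\E_v[H_{d,v}\otimes H_{d,v}]$ has Hilbert--Schmidt norm $\mu_d^{1/2}$. Therefore $\E_v|\langle F,H_{d,v}\rangle|\le\mu_d^{1/4}$.

We can write $\langle v,v'\rangle=\frac1N+(1-\frac1N)X$, where $X$ is one coordinate of a uniform unit vector in $\R^{N-1}$. By convexity, $\langle v,v'\rangle^2\le\frac1N+(1-\frac1N)X^2$. Since $\E X^{2r}\le(2r/(N-1))^r$, Minkowski's inequality gives $\mu_r\le(4r/N)^r$. Also
\[
\langle v,v'\rangle^{2d}\le e^{-d(1-X^2)/2}\le O(d^{-16})(1-X^2)^{-16}.
\]
The density of $X$ is proportional to $(1-X^2)^{(N-4)/2}$, so $\mu_d=O(d^{-16})$ uniformly for large $N$. As $\mu_d$ is nonincreasing in $d$,
\[
\sum_{d>r}\mu_d^{1/4}\le\mu_r^{1/8}\sum_{d>r}\mu_d^{1/8}=O\big((8r/k)^{r/8}\big).
\]
Thus the expectation of \eqref{eq:hermite} over $v$ is $O\big(e^{100r}(8r/k)^{r/8}\big)$, which is at most $\exp(-\log^2k/10)$ for large $k$.

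It remains to let $\theta\to1$. Along a subsequence, $F_\theta\to F$ Lebesgue almost everywhere. The averaged measure $\E_v\nu_v$ is invariant under the rotations fixing $u$, and under it the pair $(\langle\cdot,u\rangle,\|\cdot\|^2)$ has a joint density. So it is absolutely continuous. By dominated convergence, $\E_v\int|F_\theta-F|\,d\nu_v\to0$, which proves the lemma. \qed

\end{document}
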